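\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{array}
\usepackage{cite}
\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{A Derivative-Free Proof of the Local Lipschitz Bound for Multi-Head Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dot-product self-attention is not globally Lipschitz, but it is Lipschitz on bounded inputs. To explain the robustness of their OTAD model, Gai, Wang and Zhang proved an explicit bound of this kind by estimating the Jacobian block by block. Their bound also follows from a later, sharper analysis of the same Jacobian. We give a self-contained proof that differentiates neither attention nor softmax. Taking the logarithm of the attention weights recovers the scores up to row constants, and these constants vanish when paired with a difference of stochastic matrices. The proof consists of three displayed estimates, uses only the Frobenius norm, and gives the full theorem with the factor $\sqrt N+1$ improved to $2$, where $N$ is the sequence length. A short addition removes $N$ altogether, and the resulting bound is the best possible length-free bound up to a factor $\sqrt{10}$ in every dimension $D\ge2$.
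\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{elf-attention} is the central operation of the Transformer \cite{vaswani}. Its Lipschitz constant limits how far an adversarial perturbation can move its output. However, this constant is in general infinite on the whole input space \cite{kim}, so robustness guarantees must be stated on bounded sets.

Gai, Wang and Zhang \cite{gai} needed such a guarantee for the Transformer that solves the convex integration problem in their defense model OTAD. Consider a layer $F$ with $R$ heads acting on $N$ tokens in $\mathbb R^D$. Suppose that the input has Frobenius norm at most $M$ and that each weight matrix has Frobenius norm at most $M_\theta$. Their Theorem 1 states that
\begin{equation}\label{eq:target}
\Lip_2(F)\le \sqrt R\,M_\theta^2\left(\frac{M_\theta^2M^2}{\sqrt{D/R}}(\sqrt N+1)+\sqrt N\right).
\end{equation}
The earlier routes to (\ref{eq:target}) that we know share one plan. They compute the derivative of the layer, bound the softmax Jacobians inside it, and pass from the derivative back to differences of outputs.

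In this paper, we show that all three steps can be skipped. Softmax couples the entries of a row through a normalizing sum, whereas its inverse, up to row constants, is the entrywise logarithm. We therefore estimate the inverse. The only analytic fact required is that the logarithm does not shrink distances in $(0,1]$. This device is classical in convex optimization. Our contribution is to use it in place of the whole Jacobian analysis.

Section II reviews earlier proofs and credits the ideas we use. Section III fixes the notation. Section IV-A contains the complete proof of (\ref{eq:target}). Section IV-B gives a length-free refinement, on which that proof does not depend. Section V compares the proofs.

\section{Related works}
\subsection{Derivative bounds for self-attention}
Kim \textit{et al.} \cite{kim} computed the $N^2$ blocks of the Jacobian of self-attention. The proof in \cite{gai} starts from their formula. It bounds one term by the trace of a covariance matrix and another by a weighted Cauchy--Schwarz inequality. It then reassembles the rows with a block-matrix lemma, expands a sum of squares and completes the square.

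Dasoulas \textit{et al.} \cite[Lemmas 1 and 2]{dasoulas} split the differential into a change of the values and a change of the attention matrix $P$, and observed that $\|P\|_F\le\sqrt N$. We use this observation, the finite-difference form of their splitting, and their way of combining heads. Castin \textit{et al.} \cite{castin} bounded the differential when each token is bounded separately. Wang \textit{et al.} \cite{wang} also gave a bound for compact input sets.

The closest work is that of Yudin \textit{et al.} \cite[Theorem 3]{yudin}. They write the Jacobian $J$ of a head $X\mapsto PXV$, with $P=\softmax(XAX^\top)$, in terms of Kronecker products and a shuffle permutation. They obtain
\begin{equation}\label{eq:yudin}
\|J\|_2\le\|V\|_2\Big(\|P\|_2+2\|X\|_2^2\|A\|_2\max_i\|J_i\|_2\Big),
\end{equation}
where $J_i$ is the softmax Jacobian of row $i$. Together with a spectral bound on $J_i$, this implies (\ref{eq:target}). It is the simplest earlier route to the full theorem that we know.

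Bounds in the maximum row norm were given by Edelman \textit{et al.} \cite{edelman} and Emadi \cite{emadi}. The former already split finite differences as we do. Both control softmax through its Jacobian.

\subsection{Regularity of softmax}
Gao and Pavel \cite{gao} proved that softmax is $1$-Lipschitz and firmly nonexpansive, starting from the Hessian of log-sum-exp. They also point to an alternative through duality with the entropy. Our estimate (\ref{eq:key}) is their inequality. Its proof is the standard argument that a strongly convex regularizer has a Lipschitz maximizer, as in Nesterov \cite[Theorem 1]{nesterov}, written out for the entropy so that no convex analysis remains. The optimal Lipschitz constant $1/2$, which we need only in Section IV-B, is also known \cite{yudin,nair}. We prove both facts where they are used.

\subsection{Length-free bounds}
Frobenius-norm bounds independent of $N$ follow from \cite[Lemmas 1 and 3]{dasoulas} and from the mean-field estimates in \cite{geshkovski,castin}. They grow exponentially in $M^2$. The bound in Section IV-B grows linearly in $M^2$, and we have not seen it stated before. The matching example adapts the idea of \cite{kim}, in which a zero query meets keys of large variance.

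\section{Method background}
\subsection{Self-attention on bounded inputs}
We write $\langle B,C\rangle=\sum_{i,j}B_{ij}C_{ij}$, and $\|\cdot\|$ always denotes the Frobenius norm. Softmax acts on rows:
\[
\softmax(S)_{ij}=e^{S_{ij}}\Big/\sum\nolimits_k e^{S_{ik}} .
\]

\begin{myDef}
Let $R$ divide $D$. Take $W\in\mathbb R^{D\times D}$ and $Q^{(r)},K^{(r)},V^{(r)}\in\mathbb R^{D\times D/R}$ for $1\le r\le R$. For $X\in\mathbb R^{N\times D}$, put
\begin{align*}
f^{(r)}(X)&=\softmax\left(\frac{XQ^{(r)}(XK^{(r)})^\top}{\sqrt{D/R}}\right)XV^{(r)},\\
F(X)&=[f^{(1)}(X),\dots,f^{(R)}(X)]\,W .
\end{align*}
Given $M>0$, let $\Lip_2(F)$ be the least $L$ such that $\|F(X)-F(Y)\|\le L\|X-Y\|$ whenever $\|X\|,\|Y\|\le M$.
\end{myDef}

\subsection{Elementary inequalities}
We use the triangle inequality, the Cauchy--Schwarz inequality, and its consequence $\|BC\|\le\|B\|\|C\|$. We also use
\begin{equation}\label{eq:log}
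(p-q)^2\le(p-q)(\log p-\log q),\qquad p,q\in(0,1].
\end{equation}
Indeed, for $p\ge q$ we have $\log p-\log q=\int_q^p dt/t\ge p-q$, and both sides of (\ref{eq:log}) are symmetric in $p$ and $q$.

\section{The logarithmic method}
\subsection{The local Lipschitz bound}
The following theorem contains (\ref{eq:target}), because $2\le\sqrt N+1$ for every $N\ge1$.

\begin{theorem}\label{thm:main}
Suppose that $W$ and all $Q^{(r)},K^{(r)},V^{(r)}$ have Frobenius norm at most $M_\theta$, and set $a=M_\theta^2M^2/\sqrt{D/R}$. Then
\[
\Lip_2(F)\le\sqrt R\,M_\theta^2\,\big(\sqrt N+2a\big).
\]
\end{theorem}

\begin{IEEEproof}
Let $\|X\|,\|Y\|\le M$. Fix a head, drop its index, and put $A=QK^\top/\sqrt{D/R}$, so that $\|A\|M^2\le a$. Let $P$ and $P'$ be the softmax of $S=XAX^\top$ and $S'=YAY^\top$.

With logarithms taken entrywise, $\log P-S$ and $\log P'-S'$ are constant along each row, while each row of $P-P'$ sums to zero. Hence (\ref{eq:log}) gives
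\begin{equation}\label{eq:key}
\begin{aligned}
\|P-P'\|^2&\le\langle P-P',\log P-\log P'\rangle\\
&=\langle P-P',S-S'\rangle .
\end{aligned}
\end{equation}
By Cauchy--Schwarz and the identity $S-S'=(X-Y)AX^\top+YA(X-Y)^\top$,
\begin{equation}\label{eq:weights}
\|P-P'\|\le\|S-S'\|\le2\|A\|M\,\|X-Y\| .
\end{equation}
Since $\|P\|^2\le\sum_{i,j}P_{ij}=N$, it follows that
\begin{equation}\label{eq:split}
\begin{aligned}
\|PX-P'Y\|&\le\|P(X-Y)\|+\|(P-P')Y\|\\
&\le(\sqrt N+2a)\,\|X-Y\| .
\end{aligned}
\end{equation}
Multiplying by $V$ costs a factor $M_\theta$. Concatenating the heads costs $\sqrt R$, because squared norms add. Multiplying by $W$ costs another $M_\theta$.
\end{IEEEproof}

The proof also applies to causal attention, or to any fixed mask that leaves at least one entry in each row. Masked entries vanish in both $P$ and $P'$, so the sums in (\ref{eq:key}) are simply taken over the other entries.

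\subsection{Removing the sequence length}
The length $N$ entered the proof only through $\|P\|\le\sqrt N$. We can avoid this step by using the softmax estimate a second time, to compare $P$ with uniform attention.

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem \ref{thm:main},
\begin{equation}\label{eq:free}
\Lip_2(F)\le\sqrt R\,M_\theta^2\Big(\min\big\{\sqrt N,\,1+\tfrac a2\big\}+a\Big).
\end{equation}
Conversely, let $N=2$ and $D\ge2$. For every $R$ dividing $D$ and all $M,M_\theta>0$, there are weights satisfying these assumptions for which
\begin{equation}\label{eq:lower}
\Lip_2(F)\ge\sqrt R\,M_\theta^2\sqrt{1+a^2/4}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We first sharpen the softmax estimate to its known optimal form.

\begin{lemma}\label{lem:half}
For any $S,S'\in\mathbb R^{N\times N}$,
\[
\|\softmax(S)-\softmax(S')\|\le\tfrac12\|S-S'\| .
\]
\end{lemma}

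To prove the lemma, let $p,q$ be corresponding rows of $P=\softmax(S)$ and $P'=\softmax(S')$, and put $\delta=p-q$. The function $1/t$ is convex, so its mean over an interval is at least its value at the midpoint. Thus $|\log p_j-\log q_j|\ge2|\delta_j|/(p_j+q_j)$, and
\begin{align*}
\sum_j\delta_j(\log p_j-\log q_j)&\ge\sum_j\frac{2\delta_j^2}{p_j+q_j}\\
&\ge\Big(\sum_j|\delta_j|\Big)^2\ge2\sum_j\delta_j^2 .
\end{align*}
The second step is Cauchy--Schwarz with $\sum_j(p_j+q_j)=2$; up to there, this is the symmetrized Pinsker inequality. The third step holds because $\sum_k\delta_k=0$ forces $2|\delta_j|\le\sum_k|\delta_k|$. Summing over the rows and using the equality in (\ref{eq:key}), we get $2\|P-P'\|^2\le\langle P-P',S-S'\rangle$. The lemma follows by Cauchy--Schwarz.

Now return to the notation of Theorem \ref{thm:main}. By Lemma \ref{lem:half} and the bound on $\|S-S'\|$ in (\ref{eq:weights}),
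\[
\|(P-P')Y\|\le a\|X-Y\| .
\]
The matrix $U=\softmax(0)=\frac1N\mathbf 1\mathbf 1^\top$ is an orthogonal projection, and Lemma \ref{lem:half} gives $\|P-U\|\le\frac12\|S\|\le a/2$. Writing $P=U+(P-U)$, we obtain
\[
\|P(X-Y)\|\le(1+a/2)\|X-Y\| .
\]
The left side is also at most $\sqrt N\|X-Y\|$. Insert these bounds in the first line of (\ref{eq:split}) and combine the heads as before. This proves (\ref{eq:free}).

For (\ref{eq:lower}), let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^D$. Let $u\in\mathbb R^{D/R}$ be a unit vector, and let $w\in\mathbb R^D$ consist of $R$ stacked copies of $u/\sqrt R$. Choose
\begin{gather*}
Q^{(r)}=M_\theta e_2u^\top,\qquad K^{(r)}=V^{(r)}=M_\theta e_1u^\top,\\
W=M_\theta we_1^\top .
\end{gather*}
Each of these matrices has norm $M_\theta$. Put $\alpha=a/M^2$ and fix $0<c<M/\sqrt2$. Let $X(b,t)$ have the two rows $(b\pm c)e_1^\top+te_2^\top$. Its squared norm is $2(b^2+c^2+t^2)$, which is below $M^2$ for small $(b,t)$.

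In each head, both rows of scores equal $(\alpha t(b+c),\alpha t(b-c))$. Hence both rows of $F(X(b,t))$ equal $\sqrt RM_\theta^2\,g(b,t)e_1^\top$, where
\[
g(b,t)=b+c\tanh(\alpha ct).
\]
Therefore
\[
\frac{\|F(X(b,t))-F(X(0,0))\|}{\|X(b,t)-X(0,0)\|}
=\sqrt RM_\theta^2\,\frac{|g(b,t)|}{\sqrt{b^2+t^2}} .
\]
Take $t=\alpha c^2b$ and let $b\to0$. The last fraction tends to $\sqrt{1+\alpha^2c^4}$. Letting $c\to M/\sqrt2$ gives (\ref{eq:lower}).
\end{IEEEproof}

In particular, $\Lip_2(F)\le\sqrt RM_\theta^2(1+3a/2)$ for every $N$. Since $1+3a/2\le\sqrt{10}\sqrt{1+a^2/4}$, for $D\ge2$ no bound that depends only on $R,D,M,M_\theta$ can improve on this by more than a factor $\sqrt{10}$. This is consistent with the $\sqrt N$ growth found in \cite{castin}. There each token is bounded separately, so $M^2$ may grow in proportion to $N$.

\section{Comparison of proofs}
Table \ref{tab:compare} lists what each argument uses and what it yields under the assumptions of Theorem \ref{thm:main}. For the cited results, we bound the input and weight norms by their Frobenius norms and combine the heads as in Section IV-A. In (\ref{eq:yudin}) we also use $\|P\|_2\le\sqrt N$ and $\|J_i\|_2\le1/2$.

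\begin{table*}[t]
\centering
\caption{Routes to a bound $\Lip_2(F)\le\sqrt R\,M_\theta^2\,C$, where $a=M_\theta^2M^2/\sqrt{D/R}$.}
\label{tab:compare}
\setlength\tabcolsep{4pt}
\begin{tabular}{lllll}
\hline
Proof & Derivative of the layer & Control of softmax & $C$ & Implies (\ref{eq:target})\\
\hline
Dasoulas \textit{et al.} \cite{dasoulas} & chain rule & derivative in mixed norms & $\sqrt N+2\sqrt2\,a$ & for $N\ge4$\\
Castin \textit{et al.} \cite{castin} & three-term differential & moment estimates & $\sqrt3\,(a^2(4N+1)+N)^{1/2}$ & no\\
Gai \textit{et al.} \cite{gai} & $N^2$ Jacobian blocks & trace of a covariance & $\sqrt N+(\sqrt N+1)a$ & yes\\
Yudin \textit{et al.} \cite{yudin} & Kronecker form & spectrum of the Jacobian & $\sqrt N+a$ & yes\\
\hline
\textbf{Theorem \ref{thm:main}} & none & $1/t\ge1$ on $(0,1]$ & $\sqrt N+2a$ & yes\\
\textbf{Theorem \ref{thm:free}} & none & convexity of $1/t$ & $\min\{\sqrt N,1+a/2\}+a$ & yes\\
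\hline
\end{tabular}
\end{table*}

The route through \cite{yudin} needs the Jacobian of softmax, a bound on its spectrum, the Jacobian of the layer, and the mean value inequality for vector-valued maps. In the proof of Theorem \ref{thm:main}, estimate (\ref{eq:key}) makes all four unnecessary, and no cited result is invoked. The constant from \cite{yudin} is smaller than that of Theorem \ref{thm:main}. Theorem \ref{thm:free} recovers it without derivatives, and improves on it when $\sqrt N>1+a/2$.

\section{Conclusion and discussion}
The Lipschitz bound of Gai, Wang and Zhang follows from one scalar inequality for the logarithm and the fact that attention weights sum to one. The same method gives a length-free bound of the optimal order. Two questions remain open here.

\textbf{The sharp constant}: For $D\ge2$, Theorem \ref{thm:free} places the supremum of $\Lip_2(F)/(\sqrt RM_\theta^2)$ over all lengths and admissible weights between $\sqrt{1+a^2/4}$ and $1+3a/2$. What is its exact value?

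\textbf{Length-free bounds under masking}: Theorem \ref{thm:main} holds with a mask. The proof of Theorem \ref{thm:free} uses that uniform attention is an orthogonal projection, which fails for the causal mask. How does the best length-free constant depend on the mask?

\end{document}
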